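# Tight Bounds on the Number of Auctions in a Block-Allocating MAB Mechanism for Crowdsourcing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

CrowdUCB, a multi-armed bandit (MAB) mechanism of Jain, Ghalme, Bhat, Gujar and Narahari, saves on auctions by giving each winner a block of tasks: as many as UCB1 would give him if he failed every one. No bound on the resulting number of auctions appears to be known. We determine this number for $K$ workers with fixed bids and $T$ tasks. (i) On every outcome sequence, no block scheme that always follows UCB1 holds fewer auctions. (ii) On a fixed instance with a unique best worker, the number is almost surely $\Theta(\ln^3T)$, and we give the exact constant for generic instances. (iii) In the worst case over qualities bounded away from 0 and 1, its expectation is $\Theta((KT^2/\ln T)^{1/3})$ for $K\le T^{1/5}$. The analysis also shows that a truthful best worker earns only $O(T/\ln T)$, while a constant overbid earns him $\Omega(T)$.

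**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]; G.3 [Probability and Statistics]

**General Terms:** Theory, Economics

**Keywords:** Block allocation, UCB1, Rounds of adaptivity, Crowdsourcing

## 1. INTRODUCTION

A requester who learns the qualities of crowd workers with a bandit algorithm normally has to evaluate each task before assigning the next. For cheap tasks, the evaluation and the new auction can cost more than the work. CrowdUCB [10] avoids much of this overhead without changing a single decision of UCB1 [1]. It computes how long the winner would keep the largest index if he failed repeatedly, and assigns all of those tasks at once.

The regret of CrowdUCB is therefore that of UCB1. The purpose of the block rule is to reduce the number of auctions, and this number is not analyzed in [10]. We ask what it is. Equivalently, how often must one look at the outcomes in order to follow UCB1 task by task? The next two paragraphs explain the answer informally.

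### Shrinking Blocks

The index of an idle worker with gap $\Delta$ rises at a rate of about $\Delta/(2t\ln t)$ per task. The block rule guards against a run of failures, which would lower the leader's index at the much faster rate $\Theta(1/t)$. Each block thus covers only a fraction of order $\Delta/\ln t$ of the time left before the leader is overtaken. One change of leader costs about $\ln^2t$ auctions, and there are about $\ln T$ changes.

### The Hardest Gap

One might expect equally good workers to cause the most auctions, but they cause at most about $\sqrt T$. Suppose instead that $K-1$ workers have gap $\Delta$, and put $\varepsilon=\Delta/\ln T$. In the second half of the horizon they interrupt the best worker about $K/\Delta$ times. An interruption costs up to about $1/\varepsilon$ auctions, while the total cannot much exceed $\varepsilon T$. The two limits meet at $\varepsilon^3=K/(T\ln T)$.

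### Contributions

- We show that CrowdUCB minimizes the number of auctions among block schemes that follow UCB1 (Theorem 1). Our lower bounds therefore hold for all such schemes.
- We prove an almost sure $\ln^3T$ law on fixed instances (Theorem 2) and derive a consequence for payments (Corollary 1).
- We prove matching worst case bounds of order $(KT^2/\ln T)^{1/3}$ (Theorem 3). We also show that the exponent $2/3$ is caused by the growth of idle workers' indices (Corollary 2).

## 2. RELATED WORK

The block rule, its agreement with UCB1 and the payment rule are due to Jain et al. [10]. Their motivation was the $T^{2/3}$ regret of deterministic truthful mechanisms [2, 6]. We find the same exponent in the number of auctions, but we do not claim a formal connection.

Work on batched bandits [8, 14] designs new policies that have low regret with few rounds, and UCB2 [1] already plays in growing epochs. These policies change the allocation. Their bounds do not determine how many rounds a prescribed allocation needs.

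The pull counts of UCB are known precisely, both for fixed gaps [5, 7] and for small gaps [9, 12]. Two papers are closest to our Section 5. Fan and Glynn [7] study the times at which a suboptimal arm is played through the running maximum of the quantity we call $\ell_j$. Boone [3] finds, in the exploration episodes of UCB, the random walk that defines our constant $\rho_j$. We use both ideas. Counting auctions also requires control of the difference between the two largest indices, at all scales down to $1/t$. For this we borrow Lindley's recursion [13] and Jarník's argument on lattice points of convex curves [11].

On payments, Rashid et al. [15] observe empirically that optimism about losing bidders raises prices in UCB auctions. Chen et al. [4] note that per-round critical payments do not imply dynamic truthfulness. Corollary 1 quantifies these effects for CrowdUCB.

## 3. THE MODEL

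There are $K\ge2$ workers. We scale the reward for a successful task to 1. Worker $i$ has quality $q_i\in(0,1)$ and bids the same amount $c_i\in[0,1]$ in every auction. Except in Corollary 1, it does not matter whether $c_i$ is his true cost. The outcomes $X_{i,1},X_{i,2},\dots$ of his successive tasks are Bernoulli$(q_i)$, and all outcomes are independent. A *centered outcome* is $X_{i,n}-q_i$.

| Symbol | Meaning |
|---|---|
| $\mu_i=q_i-c_i$ | Welfare per task of worker $i$ |
| $\Delta_i=\max_j\mu_j-\mu_i$ | Gap of worker $i$ |
| $S_i(n)$, $\hat q_i(n)$ | Sum and mean of his first $n$ outcomes |
| $N_{i,t}$ | His *count*: the number of tasks he receives before task $t$ |
| $r(n,t)=\sqrt{2\ln t/n}$ | Confidence radius |
| $U_i(n,t)=\hat q_i(n)+r(n,t)-c_i$ | Index; we write $U_i(t)=U_i(N_{i,t},t)$ |
| $I_t$ | Worker who receives task $t$ |

*Table 1: Notation*

UCB1 first gives one task to each worker. For $t>K$ it chooses $I_t\in\arg\max_iU_i(t)$. Ties go to the previous worker if possible, and otherwise to the smallest label. A *run* is a maximal stretch of consecutive tasks of one worker. The analysis in [1] is unaffected by the known offsets $c_i$ and gives, for $\Delta_j>0$,
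$$\mathbb E N_{j,T+1}\le 8\ln T/\Delta_j^2+O(1).\tag{1}$$

**Definition 1 (Block rule [10]).** *For $t>K$, let $i=I_t$, $n=N_{i,t}$ and*
$$Z_t=\min\Big\{\tau\ge1:\ \frac{S_i(n)}{n+\tau}+r(n+\tau,t+\tau)-c_i<\max_{j\ne i}U_j(N_{j,t},t+\tau)\Big\}.$$
*CrowdUCB holds auctions at $a_1=K+1$ and $a_{k+1}=a_k+Z_{a_k}$, and gives the block $[a_k,a_{k+1})$ to $I_{a_k}$. The number of auctions is $A_T=\#\{k:a_k\le T\}$.*

Our $Z_t$ is the block size $\tau_t+1$ of [10], before truncation at $T$.

**Definition 2 (Faithful scheme).** *A block scheme repeatedly assigns some number of the next tasks to one worker, using the outcomes of earlier blocks. It is faithful if its allocation almost surely equals that of UCB1.*

**Definition 3 (Margin).** *The margin at task $t$ is*
$$Y_t=N_{I_t,t}\big(U_{I_t}(t)-\max_{j\ne I_t}U_j(t)\big).$$
*The runner-up is the first worker attaining this maximum.*

We write $\lesssim$ and $\asymp$ for inequality and equality up to constant factors. The letters $C$ and $c$ denote positive constants that may change from line to line.

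## 4. PROPERTIES OF THE BLOCK RULE

**Observation 1.** For $t'\ge t\ge3$, concavity of $\sqrt{\ln t}$ gives
$$\frac{r(n,t')(t'-t)}{2t'\ln t'}\le r(n,t')-r(n,t)\le\frac{r(n,t)(t'-t)}{2t\ln t}.$$
Also, $r(n+\tau,t+\tau)$ is non-increasing in $\tau$ when $n\le t$ [10, Observation 1].

**Lemma 1.** *The quantity $t+Z_t$ is non-decreasing in $t$. Consequently, for every $y\ge1$,*
$$A_T\ge\#\{K<t\le T:Z_t\le y\}/y.$$

*Proof.* The step from $t$ to $t+1$ is trivial if $Z_t=1$. Otherwise $I_{t+1}=I_t$. A failure on task $t$ gives $Z_{t+1}=Z_t-1$, and a success gives at least as much.

If $t\in[a_k,a_{k+1})$ and $Z_t\le y$, it follows that $t+y\ge a_{k+1}$. So each block contains at most $y$ such tasks. □

**Theorem 1.** *CrowdUCB is faithful. Every faithful scheme almost surely holds at least $A_T$ auctions for tasks $K+1,\dots,T$.*

*Proof.* Successes only raise the winner's index, so CrowdUCB is faithful, as shown in [10]. A faithful block starting at $t$ has length at most $Z_t$, because $Z_t$ consecutive failures have positive probability. By Lemma 1 and induction, the $k$-th auction of a faithful scheme occurs no later than $a_k$. □

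**Lemma 2.** *If a block starts at $a$ and $r(N_{I_a,a},a)\le1$, then $\sum_t 1/(1+Y_t)\ge1/6$, where the sum is over the tasks of the block.*

*Proof.* Let $i=I_a$ and $n=N_{i,a}$. During $\tau$ failures, the index of $i$ falls by at most $2\tau/n$, and every other index rises by at most $\tau/n$. Hence $Y_a<3Z_a$.

Let $h(t)$ be the largest rival index. Within the block, $h$ is increasing and at least $-1$, and at count $m$ we have $Y_t=S_i(m)+m\,r(m,t)-m(c_i+h(t))$. Each of these three terms increases by at most 1 per task. Thus $1+Y_t\le6Z_a$ for all $Z_a$ tasks of the block. □

**Observation 2.** Suppose some tasks of one worker are *marked*, according to the history before them, and some are *critical*. Suppose that, given the history before any marked task, one of his $p$ tasks starting from it is critical with probability at least $1/4$. Then
$$\mathbb E[\#\text{marked}]\le4p\,\mathbb E[\#\text{critical}].$$

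*Proof.* Cover the marked tasks greedily by disjoint stretches of $p$ of his tasks, each starting at a marked task. Each stretch contains a critical task with conditional probability at least $1/4$. □

## 5. NUMBER OF AUCTIONS: FIXED INSTANCE SETTING

Let worker 1 be the unique best worker. In this section, constants may depend on the instance. For $j\ge2$, put $\pi_j=q_j+\Delta_j/2$ and
$$\rho_j=\mathbb P\big(\hat q_j(n)<\pi_j\ \ \forall n\ge1\big),\qquad\bar\rho_j=\mathbb P\big(\hat q_j(n)\le\pi_j\ \ \forall n\ge1\big).$$
We have $\rho_j>0$, since the walk with steps $\pi_j-X_{j,n}$ has positive drift. If $\pi_j$ is irrational, then $\rho_j=\bar\rho_j$.

**Theorem 2.** *Almost surely,*
$$\frac{4q_1}{3}\sum_{j\ge2}\frac{\rho_j}{\Delta_j^3}\le\liminf_{T\to\infty}\frac{A_T}{\ln^3T}\le\limsup_{T\to\infty}\frac{A_T}{\ln^3T}\le\frac{4q_1}{3}\sum_{j\ge2}\frac{\bar\rho_j}{\Delta_j^3}.$$
*In particular, the limit exists when every $\pi_j$ is irrational.*

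### 5.1 When the Best Worker Is Interrupted

Asymptotic statements in this section hold almost surely. By Hoeffding's inequality and the Borel–Cantelli lemma, $|\hat q_i(n)-q_i|\le n^{-0.45}$ for large $n$, and $U_1(t)\ge\mu_1$ for large $t$. Every worker is chosen infinitely often, since a bounded count eventually gives a larger index than an unbounded one.

For $j\ge2$ define
$$\ell_j(n)=\tfrac n2\big(\mu_1+c_j-\hat q_j(n)\big)^2,\qquad\ell_j^*(n)=\max_{m\le n}\ell_j(m).$$
For large $n$, direct calculation gives
$$U_j(n,t)-\mu_1=\sqrt{2/n}\,\Big(\sqrt{\ln t}-\sqrt{\ell_j(n)}\Big),\tag{2}$$
$$\ell_j(n)=\tfrac12n\Delta_j^2+O(n^{0.55}),\qquad\ell_j(n)-\ell_j(n-1)=\Delta_j(\pi_j-X_{j,n})+o(1).\tag{3}$$

**Lemma 3.** *Let $j\ge2$, let $t$ be large, and put $n=N_{j,t}$.*

*(a) If $I_t=1$, then $\ell_j(n)\ge\ln t-t^{-1/3}$.*

*(b) If $I_t=j$, then $\ln t=\ell_j^*(n)+O(t^{-1/3})$. If also $I_{t-1}=1$, then $\ln t=\ell_j(n)+O(t^{-1/3})$.*

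*Proof.* If $I_t=j$, then $U_j(t)\ge\mu_1$, so (2) gives $\ln t\ge\ell_j(n)$. Applying this to his earlier tasks as well gives $\ln t\ge\ell_j^*(n)$.

Hence $N_{j,t}=O(\ln t)$, $N_{1,t}=t-O(\ln t)$ and $U_1(t)\le\mu_1+t^{-0.4}$. Part (a) now follows from (2) and $U_j(t)\le U_1(t)$. To finish (b), apply (a) at the last task of worker 1 before $t$, which is $t-O(\ln t)$. □

It follows that $N_{j,t}\sim2\ln t/\Delta_j^2$ and $r(N_{j,t},t)\to\Delta_j$. The increments of $\ell_j^*$ are eventually bounded by a constant. So there is $C_0\ge2$ such that a late run containing task $t$ ends before $C_0t$.

Call $(j,n)$ *isolated* if $|\ell_j(n)-\ell_k(m)|>n^{-2}$ for all $k\notin\{1,j\}$ and all $m$.

**Lemma 4.** *For each $j\ge2$, the integers $n$ for which $(j,n)$ is not isolated have density zero.*

*Proof.* Fix $k\notin\{1,j\}$ and condition on $x=\ell_j(n)$. Apart from finitely many $n$, we need only consider $x\asymp n$ and large $m$ with $|\hat q_k(m)-q_k|\le m^{-0.45}$. Let $B_n$ be the event that such an $m$ has $|\ell_k(m)-x|\le n^{-2}$.

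This $m$ must lie in an interval of length $O(n^{0.55})$ around $2x/\Delta_k^2$, and
$$S_k(m)=\varphi(m)+O(n^{-2}),\qquad\text{where }\varphi(m)=m(\mu_1+c_k)-\sqrt{2mx}.$$
On that interval $\varphi''\asymp1/n$. Suppose $\varphi$ is within $O(n^{-2})$ of an integer at three integers $m_1<m_2<m_3$ of the interval. Then
$$(m_3-m_2)\varphi(m_1)-(m_3-m_1)\varphi(m_2)+(m_2-m_1)\varphi(m_3)\asymp\frac{(m_2-m_1)(m_3-m_2)(m_3-m_1)}{n}.$$
The left side is within $O((m_3-m_1)n^{-2})$ of an integer. The right side is of larger order than this error, so the integer is positive. Therefore $m_3-m_1\gtrsim n^{1/3}$.

There are thus $O(n^{0.55-1/3})$ candidates for $m$. For each, $S_k(m)$ takes the required value with probability $O(n^{-1/2})$. So $\mathbb P(B_n)=O(n^{-1/4})$, and $\sum_n\mathbb 1\{B_n\}/n<\infty$ almost surely. Kronecker's lemma finishes the proof. □

### 5.2 The Cost of an Interruption

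Put $g_j(t)=U_1(t)-U_j(t)$. Call $t$ *tame* if $N_{1,t}\ge t/2$, $|\hat q_1(N_{1,t})-q_1|\le t^{-0.4}$, and $r(N_{j,t},t)\ge\Delta_j/2$ for all $j\ge2$. All large $t$ are tame.

Suppose $t$ is tame and worker 1 performs tasks $t,\dots,t'-1$, where $t'\le C_0t$. Let $\Xi$ be the sum of their centered outcomes. His index changes by $\Xi/N_{1,t'}+O(t^{-1.4}(t'-t))$. The index of $j$ rises by $r(N_{j,t},t)(\sqrt{\ln t'/\ln t}-1)$. Therefore
$$g_j(t)-g_j(t')=(1+o(1))\,\frac{r(N_{j,t},t)\ln(t'/t)}{2\ln t}-\frac{\Xi}{N_{1,t'}},\tag{4}$$
where the $o(1)$ is uniform over tame histories as $t\to\infty$.

**Lemma 5.** *Let $F_T$ be the sum of $1/(1+Y_t)$ over tame $t\le T$ with $I_t=1$ and $Y_t\le\ln^5t$. Then $F_T=o(\ln^3T)$.*

*Proof.* Fix $y\ge1$. Mark the tame tasks $t\le T$, beyond a large constant, with $I_t=1$ and $Y_t\le y\le2\ln^5t$. Let $V(y)$ be their number. Call a task critical if it ends a run of worker 1 that began by time $T$. By (1), the expected number of critical tasks is $O(\ln T)$.

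At a marked task, let $p=\lceil Cy\ln t\rceil\le t$. By the central limit theorem, the next $p$ centered outcomes of worker 1 have a non-positive sum with probability at least $1/4$. If he then performs tasks $t,\dots,t+p-1$, equation (4) gives, for the runner-up $j$ and large $C$,
$$g_j(t+p)\le\frac{2y}t-\frac{cp}{t\ln t}<0.$$
So his run ends within $p$ tasks, and Observation 2 gives $\mathbb EV(y)\lesssim y\ln^2T$.

Summing $V(y)/y$ over powers of two up to $2\ln^5T$ gives $\mathbb EF_T\lesssim\ln^2T\ln\ln T$. Markov's inequality and Borel–Cantelli along $\ln T=2^k$, together with monotonicity of $F_T$, give $F_T=O(\ln^{5/2}T)$. □

*Proof of Theorem 2.* Workers other than 1 receive $O(\ln T)$ blocks. Consider a late run of worker 1, and let $z$ be the first task after it. Label the run $(j,n)$, where $j=I_z$ and $n=N_{j,z}$. Distinct runs have distinct labels. Put $L=\ln z\sim n\Delta_j^2/2$, and for a task $t$ of the run put $D=z-t$.

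**The end of a run.** During the run each $g_k$ changes by $O(1/z)$ per task. Hence $g_j(z)=O(1/z)$, and $g_k(z)\ge-O(1/z)$ for all $k$. In particular $Y_t=O(L^4)$ when $D<L^4$. By Lemmas 2 and 5, the blocks that start with $D<L^4$ number $o(\ln^3T)$ over all runs. We ignore them from now on.

**The rest of a run.** By Hoeffding's inequality and Borel–Cantelli, for large $z$ any $D$ consecutive centered outcomes among the first $z$ of worker 1 have a sum of absolute value at most $2\sqrt{DL}$. This is $o(D/L)$ when $D\ge L^4$. So (4) becomes
$$g_k(t)=g_k(z)+(1+o(1))\frac{\Delta_k\ln(z/t)}{2L}.\tag{5}$$
Thus $g(t):=\min_{k\ge2}g_k(t)\asymp D/(zL)$.

During $\tau=O(t/L)$ failures, the index of worker 1 falls by $(1+o(1))q_1\tau/t$, and the other indices rise by $O(\tau/(tL))$. Hence
$$Z_t=(1+o(1))\,t\,g(t)/q_1\asymp D/L.$$
Each block therefore multiplies $D$ by $1-\Theta(1/L)$. The run has $O(L^2)$ blocks, and $O(L\ln L)$ of them start with $D>z/L^3$.

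Now suppose the label is isolated. For $k\notin\{1,j\}$, Lemma 3 gives $\ell_k(N_{k,z})\ge\ell_j(n)-O(z^{-1/3})$. Isolation improves this to $\ell_k(N_{k,z})\ge L+n^{-2}/2$, so $g_k(z)\gtrsim L^{-3}$ by (2).

By (5), $g(t)=g_j(t)$ whenever $L^4\le D\le z/L^3$. In this range each block multiplies $D$ by $1-(1+o(1))\Delta_j/(2q_1L)$. So a run with an isolated label has at most
$$(1+o(1))\frac{2q_1L^2}{\Delta_j}=(1+o(1))\frac{q_1\Delta_j^3n^2}{2}\tag{6}$$
blocks. The bound is attained if the run has length at least $z/L^3$.

**Which labels occur.** Extend $(X_{j,n})$ to a two-sided i.i.d. sequence, and let $Q_n(k)=\sum_{l=0}^{k-1}(\pi_j-X_{j,n-l})$.

By Lemma 3(b), every label satisfies $\ell_j(n)\ge\ell_j^*(n)-o(1)$. Fix $\eta>0$ and $k_0$. By (3), all late labels satisfy $Q_n(k)\ge-\eta$ for $k\le k_0$. By the ergodic theorem, the integers $n$ with this property have a density. It tends to $\bar\rho_j$ as $\eta\to0$ and $k_0\to\infty$.

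Conversely, the integers $n$ with $Q_n(k)\ge\eta k$ for all $k\ge1$ have a density that tends to $\rho_j$ as $\eta\to0$. For large $n$ of this kind, (3) gives $\ell_j(n)\ge\ell_j^*(n-1)+\eta\Delta_j/2$. Suppose also that $(j,n)$ is isolated, and let $z$ be the task that $j$ receives at count $n$. By Lemma 3(b), every earlier task $t$ of a worker other than 1 has $\ln t\le\ln z-n^{-2}/2$. So $(j,n)$ labels a run of length $\gtrsim z/L^2$.

**Summation.** By Lemma 4, runs with non-isolated labels contribute $o(\ln^3T)$ blocks. The run in progress at time $T$ contributes $O(\ln^2T)$. Summing (6) over a set of density $\rho$ among the integers $n\le(2+o(1))\ln T/\Delta_j^2$ gives
$$(1+o(1))\,\rho\cdot\frac{q_1\Delta_j^3}{2}\cdot\frac13\Big(\frac{2\ln T}{\Delta_j^2}\Big)^3=(1+o(1))\frac{4q_1\rho}{3\Delta_j^3}\ln^3T.$$
Both bounds of the theorem follow. □

### 5.3 A Consequence for Payments

Suppose worker $i$ wins a block at time $a$ with count $n$. By [10, Equation (5)], for task $a+\tau$ he is paid his bid plus
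$$\hat q_i(n)+r(n+\tau,a+\tau)-c_i-\max_{j\ne i}U_j(N_{j,a},a+\tau).$$
By Definition 1 and Observation 1, this premium lies between $0$ and $Y_a/n$.

**Corollary 1.** *Under truthful bidding, the total utility of worker 1 is $O(T/\ln T)$ almost surely and $o(T)$ in expectation. If he instead makes an admissible constant bid $c_1+x$ with $0<x<\min_{j\ge2}\Delta_j$, his expected utility is at least $xT-O(\ln T)$.*

*Proof.* The proof of Theorem 2 shows that $g(t)=O(1/\ln t)$ at all late tasks of worker 1. This gives the almost sure bound. The premium at count $m$ is at most $2+r(m,T)$, so his utility is surely $O(T)$, and bounded convergence applies.

With the higher bid he is still the unique best worker. By (1) he receives $T-O(\ln T)$ tasks in expectation, and each auctioned task pays at least his bid. □

The incentive proofs in [10] assume that a worker who does not know $T$ never gives up a profitable task for a later gain. Corollary 1 shows that this assumption cannot be dropped. If workers maximize expected total utility, CrowdUCB is not even asymptotically incentive compatible.

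## 6. NUMBER OF AUCTIONS: WORST CASE SETTING

Fix $\delta\in(0,1/2]$. In this section $L=\ln T$, constants depend only on $\delta$, and $T$ is sufficiently large.

**Theorem 3.** *For $2\le K\le T^{1/5}$,*
$$\sup_{q\in[\delta,1-\delta]^K,\ (c_i)\in[0,1]^K}\mathbb EA_T\ \asymp\ \Big(\frac{KT^2}{\ln T}\Big)^{1/3}.$$

Some restriction on the qualities is needed. Two workers with equal bids who never fail have runs of length at most two, so they need $\Omega(T)$ auctions.

### 6.1 Two Random Walk Estimates

Call worker $j$ *$w$-regular up to $m$* if $|\hat q_j(k)-q_j|\le0.45\,r(k,w)$ for all $k\le m$. On a range $k\in[x,1.5x)$, Hoeffding's maximal inequality bounds the probability of a violation by $2w^{-0.54}$. So a worker is $w$-regular up to $2w$ with probability $1-O(w^{-1/2})$.

**Lemma 6.** *Fix $t,\lambda,m$ and put $r=r(m,t)$. Suppose $\hat q_j(m)\ge q_j-0.45r$ and $U_j(m,t)\le\lambda+a$, where $0\le a\le r/40$. Let $m'$ be the least $k\ge m$ with $U_j(k,t)<\lambda$. Given the first $m$ outcomes,*
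$$\mathbb E[m'-m]\le1+40(ma+1)/r.$$

*Proof.* The hypotheses give $\lambda\ge\mu_j+0.525r$. The process $k(U_j(k,t)-\lambda)$ is at most $ma$ at $k=m$. Its increment with centered outcome $\xi$ is at most $\xi+\mu_j-\lambda+r/2\le\xi-r/40$. Apply Wald's identity to the walk with steps $\xi-r/40$. □

**Lemma 7.** *Let $\kappa$ be a bounded stopping time of a filtration $(\mathcal F_k)$. For $k<\kappa$, let $\xi_k$ and $d_k\ge0$ be $\mathcal F_{k+1}$-measurable. Assume $|\xi_k|\le1$, with conditional mean zero and conditional variance at least $\delta/2$. Let $W_k\ge0$ satisfy $W_{k+1}\ge W_k+\xi_k-d_k$ whenever $k+1<\kappa$. Then, for $y\ge1$,*
$$\mathbb E\,\#\{k<\kappa:W_k\le y\}\lesssim y\Big(\sqrt{\mathbb E\kappa}+\mathbb E\sum_{k<\kappa}d_k\Big).$$

*Proof.* Set $W'_0=0$ and $W'_{k+1}=\max(0,W'_k+\xi_k-d_k)$. Then $W'_k\le W_k$ for $k<\kappa$. Also $W'_\kappa\le2\max_{k\le\kappa}|\sum_{l<k}\xi_l|$, so Doob's inequality gives $\mathbb EW'_\kappa\le4\sqrt{\mathbb E\kappa}$.

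Let $f$ have $f'(-1)=0$, with $f''=1/(y+2)$ on $[-1,y+1]$ and $f''=0$ elsewhere. This function is convex, non-decreasing and 1-Lipschitz. Hence, for $k<\kappa$,
$$\mathbb E[f(W'_{k+1})-f(W'_k)+d_k\mid\mathcal F_k]\ge\frac{\delta}{4(y+2)}\mathbb 1\{W'_k\le y\}.$$
Sum over $k<\kappa$ and use $f(W'_\kappa)-f(0)\le W'_\kappa$. □

### 6.2 Upper Bound

Write $r_m=\sqrt{L/m}$. Fix a worker $i$ and powers of two $w\in[\sqrt T,T]$ and $n\in[L,2w]$. Let $\zeta$ be the first time $t$ at which $t\ge2w$, or $N_{i,t}\ge2n$, or some worker is not $w$-regular up to his current count.

The *cell* $(i,w,n)$ consists of the tasks $t\in[w,\zeta)$ with $I_t=i$ and $N_{i,t}\ge n$. List them as $t_0<\dots<t_{\kappa-1}$, so that $\kappa\le n$.

Only $O(\sqrt T+KL)$ blocks start before $2\sqrt T$, start at a count below $2L$, or extend beyond $T$. Every task of the remaining blocks lies in a cell unless regularity has failed. Such failures affect $O(K\sqrt T)$ tasks in expectation. By Lemma 2,
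$$\mathbb EA_T\lesssim K\sqrt T+\mathbb E\sum_{\text{cells}}\ \sum_{k<\kappa}\frac1{1+Y_{t_k}}.\tag{7}$$

Put $\varepsilon=(K/(wL))^{1/3}$. We will show that for a non-empty cell, given the history before $t_0$,
$$\mathbb E\sum_{k<\kappa}\frac1{1+Y_{t_k}}\lesssim n\varepsilon+\sqrt n\,L^{5/2}.\tag{8}$$
For fixed $w$, the non-empty cells satisfy $\sum n\lesssim w$ and $\sum\sqrt n\lesssim\sqrt{Kw}$. So (7) and (8) give
$$\mathbb EA_T\lesssim(KT^2/L)^{1/3}+\sqrt{KT}\,L^{5/2}+K\sqrt T.$$
The first term dominates when $K\le T^{1/5}$. It remains to prove (8).

**Step 1: Classes of rivals.** On $[t_0,\zeta)$, regularity gives
$$\mu_i\le U_i(t)\le\mu_i+Cr_n.\tag{9}$$
Since $i$ wins at $t_0$, every radius is $O(1)$ at $t_0$, and hence throughout $[t_0,\zeta)$.

A rival $j$ has *class* $N$, a power of two, if $N\le N_{j,t_0}<2N$. Define
$$\varepsilon_N=\frac{nr_N}{wL},\qquad\varepsilon_*=\frac\varepsilon L+Lr_n.$$
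By Observation 1, the index of an idle rival of class at least $N$ rises by $O(\varepsilon_N/n)$ per task.

Call $N$ *fast* if $\varepsilon_N\ge\varepsilon_*$, and let $N_*$ be the least power of two that is not fast. For fast $N$,
$$r_N\ge L^2r_n/2,\qquad KN\le2L^2\varepsilon n\le n.\tag{10}$$

Let $j$ have a fast class $N$, put $m=N_{j,t_0}$, and let $P_j$ be the number of his tasks in $[t_0,\zeta)$. We claim that
$$P_j\lesssim N\ \text{ surely},\qquad\mathbb EP_j\lesssim r_N^{-2}.\tag{11}$$

Regularity and $U_j(t_0)\le U_i(t_0)$ give $\mu_j+0.55\,r(m,w)\le\mu_i+Cr_n$. If $j$ is chosen at count $k$ in $[t_0,\zeta)$, then
$$\mu_i\le U_j(k,2w)\le\mu_j+1.45\,r(k,2w).$$
With (10), these inequalities force $k\lesssim N$, which is the first claim.

Next, $U_j(m,2w)\le\mu_i+Cr_N/L$ by Observation 1, (9) and (10). Worker $j$ receives no task in $[t_0,\zeta)$ at a count $k$ with $U_j(k,2w)<\mu_i$. Lemma 6 with $t=2w$ and $\lambda=\mu_i$ gives $\mathbb EP_j\lesssim1+N/L+1/r_N\lesssim r_N^{-2}$.

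For fast $N$, let $V_N(y)$ count the tasks of the cell with $Y_t\le y$ whose runner-up has class $N$. Define $V_{N_*}(y)$ in the same way, pooling all classes at least $N_*$.

**Step 2: A bound from the drift.** For a worker $l$ and a non-empty set $J$ of his rivals, put $h(t)=\max_{j\in J}U_j(t)$ and $G(t)=N_{l,t}(U_l(t)-h(t))$. Suppose $l$ performs task $t\in[t_0,\zeta)$ at count $m$, with centered outcome $\xi$. Then
$$G(t+1)\ge G(t)+\xi-Cr_m-(m+1)\big(h(t+1)-h(t)\big).\tag{12}$$
Indeed, $G(t)=S_l(m)+\sqrt{2m\ln t}-m(c_l+h(t))$, and $c_l+h(t)\le c_l+U_l(t)\le q_l+Cr_m$.

Fix $N\le N_*$. Take $l=i$, let $J$ be the rivals of class at least $N$, and set $W_k=G(t_k)\ge0$. (If $J$ is empty, then $V_N(y)=0$.) Let $e_k$ count the tasks given outside $J\cup\{i\}$ after $t_k$ and before the next task of the cell, or before $\zeta$ if there is none.

Each of these $e_k$ tasks lowers $G$ by at most $C\varepsilon_N$. If a member of $J$ is chosen between $t_k$ and $t_{k+1}$, then $G\le0\le W_{k+1}$ at the first such time. So in all cases
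$$W_{k+1}\ge W_k+\xi_k-C\big(r_n+\varepsilon_N(1+e_k)\big).$$
Rivals outside $J$ have fast classes, so $\sum_ke_k\lesssim n$ by (10) and (11). When the runner-up is in $J$, we have $W_k=Y_{t_k}$. Lemma 7 gives
$$\mathbb EV_N(y)\lesssim y\,n\max(\varepsilon_N,\varepsilon_*).\tag{13}$$

**Step 3: Fast rivals interrupt rarely.** Let $j$ have a fast class $N$. Apply (12) with $l=j$ and with $J$ equal to all other workers. His count is $\asymp N$ and every radius is $O(1)$. So his successive margins satisfy the hypothesis of Lemma 7 with
$$d=C\Big(r_N+\frac N{wL}\Big)=O(1).$$
This also holds across the end of a run, where $G(t+1)\le0$. For the same reason, a run can end only at a margin of at most $1+d$. By Lemma 7 and (11), the expected number of his runs in $[t_0,\zeta)$ is
$$\lesssim\frac1{r_N}+\frac d{r_N^2}\lesssim\frac1{r_N}\Big(1+\frac1{wr_N^3}\Big).$$

Call $t_k$ critical if $k=\kappa-1$, or if a rival of class $N$ is chosen between $t_k$ and $t_{k+1}$. Put $u=\varepsilon_N/\varepsilon$. Then $K/r_N=n\varepsilon^2/u$ and $wr_N^3\gtrsim u^3$. Therefore, for a non-empty fast class,
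$$\mathbb E[\#\text{critical}]\lesssim n\varepsilon^2(u^{-1}+u^{-4}).$$

**Step 4: A small margin leads to an interruption.** Mark the tasks counted by $V_N(y)$, where $N$ is fast. Let $t_k$ be marked, with count $m$ and runner-up $j$. Put $p=\lceil Cy^2\rceil$, and let $\Xi$ be the sum of the next $p$ centered outcomes of $i$.

Suppose none of his next $p$ tasks is critical. Then $t'=t_{k+p}$ belongs to the cell, and $j$ is idle until $t'$. Over these at least $p$ tasks, the radius of $j$ gains at least $cp\varepsilon_N/n$ on that of $i$. This follows from Observation 1 and $N_{j,t_k}\lesssim N=o(m)$. Hence
$$0\le U_i(t')-U_j(t')\le\frac ym+\frac{\Xi+O(pr_n)}{m+p}-\frac{cp\varepsilon_N}{n}.$$
Since $m+p\le2m$ and $\varepsilon_N\ge Lr_n$, this forces $\Xi\ge-2y$.

For large $C$, the Berry–Esseen theorem gives $\mathbb P(\Xi<-2y)\ge1/4$. By Observation 2,
$$\mathbb EV_N(y)\lesssim y^2n\varepsilon^2(u^{-1}+u^{-4}).\tag{14}$$

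**Step 5: Summation.** The sum in (8) is at most $2\sum_{N\le N_*}\sum_yV_N(y)/y$, where $y=1,2,4,\dots$. Put $v=\varepsilon y$. For fast $N$, the bounds $V_N(y)\le n$, (13) and (14) give
$$\mathbb EV_N(y)/y\lesssim n\varepsilon\min\{v^{-1},\ u,\ v(u^{-1}+u^{-4})\}.$$
The sum of this minimum over $v$ is $O(u^{-1/2})$ for $u\ge1$, and $O(u\ln(2/u))$ for $u<1$. As $N$ varies, $u$ runs through a geometric progression. So the fast classes contribute $O(n\varepsilon)$ in total.

The pooled class contributes
$$\lesssim\sum_y\min(n/y,\ n\varepsilon_*)\lesssim n\varepsilon_*L=n\varepsilon+\sqrt n\,L^{5/2}.$$
This proves (8), and with it the upper bound. □

### 6.3 Lower Bound

We now set
$$\varepsilon=\Big(\frac K{TL}\Big)^{1/3},\quad\Delta=\varepsilon L,\quad N=\frac L{\Delta^2},\quad\gamma=\frac1{\varepsilon T}=\frac1{KN},\quad\beta=\sqrt{\frac LT}.$$
Since $K\le T^{1/5}$,
$$1/N=o(\beta),\qquad\beta=o(\varepsilon),\qquad\sqrt{T/L}=o(\varepsilon^{-2}).\tag{15}$$

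All qualities are $1/2$. The bids are $c_1=0$ and $c_j=\Delta+\theta_j$ for $j\ge2$. The $\theta_j$ are independent and uniform on $[0,\eta]$, where $\eta\asymp1/N$ is specified below. Their purpose is to keep the rivals from interrupting at the same times. It suffices to bound $\mathbb EA_T$ on average over $\theta$.

Fix $s\in[T/2,T]$. We show that, for some $y=O(1/\varepsilon)$ independent of $s$,
$$\mathbb P(I_s\ne1\text{ or }Z_s\le y)\ge c.\tag{16}$$
By (1), only $O(KN)=o(T)$ tasks go to the rivals in expectation. So (16) and Lemma 1 give $\mathbb EA_T\gtrsim\varepsilon T=(KT^2/L)^{1/3}$, as required.

Let $\mathcal E$ be the event that every rival is $s$-regular up to $2s$, and that $|\hat q_1(m)-\frac12|\le r(m,t)$ for all $t\ge3$ and $m<t$. Then
$$\mathbb P(\mathcal E)\ge1-2\sum_{t\ge3}t^{-3}-o(1)\ge0.8.$$
On $\mathcal E$, we have $U_1(t)\ge\frac12$ for all $t>K$.

Define $U_j^0(m)=U_j(m,s)+\theta_j$ and $\nu_j(\lambda)=\min\{m:U_j^0(m)<\lambda\}$. Neither depends on $\theta$. On $\mathcal E$, for $m\le2s$, the quantity $U_j^0(m)-\frac12+\Delta$ lies between $0.55\,r(m,s)$ and $1.45\,r(m,s)$. Also, one outcome changes $U_j^0$ by $O(1/N)$ when $m\asymp N$. So for $|\lambda-\frac12|\le\Delta/2$,
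$$\nu_j(\lambda)\asymp N,\qquad U_j^0(\nu_j(\lambda))\ge\lambda-C_1/N,\tag{17}$$
with an absolute constant $C_1\ge1$. We take $\eta=2C_1/N$.

**Step 1: The count of worker 1 barely depends on $\theta$.** Work on $\mathcal E$. Up to time $s$, rival $j$ cannot be chosen at count $\nu_j(\frac12)$. So $N_{j,s}\le\nu_j(\frac12)$, and $N_{1,t}\ge t-O(KN)$ for $t\le s$. In particular $U_1(s)\le\frac12+5\beta$. If $I_s=1$, it follows that $N_{j,s}\ge\nu_j(\frac12+6\beta)$.

Apply Lemma 6 with $\theta_j=0$ at the stopping time $\nu_j(\frac12+6\beta)$. It gives
$$\mathbb E\Big[\mathbb 1_{\mathcal E}\sum_{j\ge2}\big(\nu_j(\tfrac12)-\nu_j(\tfrac12+6\beta)\big)\Big]\lesssim\frac{KN\beta}{\Delta}=\sqrt{T/L}.$$
By (15) and Markov's inequality, we may assume that this sum is at most $\varepsilon^{-2}$, at a cost of $o(1)$ in probability. Put $m_*=s-1-\sum_{j\ge2}\nu_j(\frac12)$. Then, for every $\theta$,
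$$I_s=1\ \Longrightarrow\ m_*\le N_{1,s}\le m_*+\varepsilon^{-2}.$$

**Step 2: His index barely depends on $\theta$.** The integer $m_*$ is independent of the outcomes of worker 1. For partial sums $\Xi_p$ of centered outcomes, Hoeffding's lemma and the maximal inequality for supermartingales give
$$\mathbb P(\exists p:|\Xi_p|\ge a+bp)\le2e^{-8ab}.$$
Let $\alpha>0$ be a small constant, and apply this forwards and backwards from $m_*$. Except with probability $4e^{-8}$, for every $m$ the centered outcomes between counts $m_*$ and $m$ have a sum of absolute value at most $1/(\alpha\varepsilon)+\alpha\varepsilon|m-m_*|$.

Let $\mathcal G$ be the event that this bound, the bound of Step 1 and $\mathcal E$ all hold. It depends only on the outcome sequences, and $\mathbb P(\mathcal G)\ge1/2$.

Assume $\mathcal G$ and $I_s=1$. For $t\in[T/3,s]$ we have $N_{1,t}\ge T/4$ and $|N_{1,t}-m_*|\le s-t+\varepsilon^{-2}$. The difference $U_1(t)-U_1(m_*,s)$ is the signed sum of the intervening centered outcomes divided by $N_{1,t}$, plus $O(\beta(s-t+\varepsilon^{-2})/T)$. Since $\beta=o(\varepsilon)$,
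$$|U_1(t)-U_1(m_*,s)|\le B\gamma+5\alpha\varepsilon(s-t)/T,\tag{18}$$
where $B$ depends only on $\alpha$.

Put $\lambda=U_1(m_*,s)-B\gamma$. This level does not depend on $\theta$, and $\lambda=\frac12+o(\varepsilon)$.

**Step 3: Each rival stops by his first passage below $\lambda$.** Continue to assume $\mathcal G$ and $I_s=1$. Let $m_j=\nu_j(\lambda+\theta_j)\asymp N$. By Observation 1, for $K<t\le s$,
$$U_j(m_j,t)<\lambda-c'\varepsilon(s-t)/T,$$
where $c'>0$ is an absolute constant. Choose $\alpha=c'/5$.

For $t\ge T/3$, the right side is at most $U_1(t)$ by (18). For $t<T/3$, it is below $\frac12\le U_1(t)$. So $j$ is not chosen at count $m_j$ up to time $s$, and $N_{j,s}\le m_j$.

**Step 4: Some rival stops just below $\lambda$.** Fix outcome sequences in $\mathcal G$. Let $\nu_j'=\nu_j(\lambda+\eta/2)$ and $x_j=U_j^0(\nu_j')$. Then $x_j$ is the minimum of $U_j^0$ up to $\nu_j'$, and $x_j\in[\lambda,\lambda+\eta/2)$ by (17).

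Since $\gamma\le\eta/2$, the event $\lambda+\theta_j\in(x_j,x_j+\gamma]$ has probability $\gamma/\eta=1/(2C_1K)$. These $K-1$ events are independent, so at least one occurs with probability at least $c$.

Suppose it occurs for $j$, and $I_s=1$. Then $N_{j,s}\le m_j\le\nu_j'$, so
$$U_j(s)\ge x_j-\theta_j\ge\lambda-\gamma.$$
On the other hand, (18) gives $U_1(s)\le\lambda+2B\gamma$.

A sequence of $\tau\le T$ failures lowers the index of worker 1 by at least $\tau/(6T)$, while the index of $j$ only rises. Hence $Z_s\le1+6(2B+1)/\varepsilon$. This proves (16) and completes the proof of Theorem 3. □

### 6.4 The Source of the Exponent

**Corollary 2.** *Under the assumptions of Theorem 3, $\mathbb EA_T\lesssim\sqrt{KT}\,\ln^{3/2}T+K\sqrt T$ in each of the following cases.*

*(a) All $\mu_i$ are equal.*

*(b) The instance is arbitrary, but for every power of two $w$ the index uses $\ln(2w)$ in place of $\ln t$ on $[w,2w)$, and an auction is held at $w$.*

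*Proof.* Inequality (7) holds in both cases, since the forced auctions in (b) cut only $O(L)$ blocks. Apply (12) with $l=i$ and with $J$ equal to all rivals.

In case (a), regularity and $U_j(t_0)\le U_i(t_0)$ show that every radius is $O(r_n)$. In case (b), idle indices do not rise within a cell. In either case Lemma 7 applies with $d_k=Cr_n$. A cell therefore contributes $\lesssim\sum_y\min(n/y,\ nr_n)\lesssim\sqrt n\,L^{3/2}$. Sum over cells as before. □

## 7. SUMMARY AND FUTURE DIRECTIONS

The block rule of CrowdUCB follows UCB1 with the fewest possible auctions. That number is of order $\ln^3T$ on a fixed instance with a unique best worker, and of order $(KT^2/\ln T)^{1/3}$ in the worst case. Both rates come from the slow rise of idle workers' indices. The same rise keeps the winner's lead small, so a truthful winner's utility per task tends to zero.

Three questions remain. When some $\pi_j$ is rational, Theorem 2 may only bracket the constant, and we do not know whether a limit exists. Theorem 3 assumes $K\le T^{1/5}$, and the range of $K$ in which its rate holds is open. Finally, our bounds are for constant bids. Given Corollary 1, it would be useful to know how many auctions are held when workers change their bids in equilibrium.
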